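# Optimal Two-Pass k-Submodular Profit Maximization for k ≥ 5 Products and Small Seed Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A company that promotes $k$ products in a social network must choose seed users and assign one product to each, within a budget $B$ and a limit $K$ on the number of seeds. Ni, Bai and Tang model this task as monotone $k$-submodular maximization under a knapsack and a cardinality constraint, and obtain the ratio 0.158. The best published ratio is $1/2-\varepsilon$. We give a randomized algorithm that reads the users $p$ times, stores $O(K\log K)$ of them, and has expected ratio
$$\min\Big\{\frac{k}{2k-1},\ 1-\Big(\frac{p}{p+1}\Big)^p\Big\}-\varepsilon$$
for fixed $p$ and $\varepsilon$. Its output is feasible if every cost is at most $\varepsilon B$. For arbitrary costs, we either exceed the budget by at most $\varepsilon B$, or meet it exactly using $O(p^2/\varepsilon)$ passes and more memory. Thus, for $k\ge5$ and small costs, two passes come within $\varepsilon$ of $k/(2k-1)$. By known lower bounds in the value oracle model, neither this ratio nor the number of passes can be improved.

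**Keywords:** Social Network · Profit Maximization · $k$-submodular · Streaming Algorithm

## 1 Introduction

In viral marketing, a company gives discounts to a few users and relies on them to influence others [2]. When several products are promoted together, it must also decide which product each seed will advertise. Ni, Bai and Tang [1] call this the Profit Maximization Problem for Competitive Influence Spread (PMPCIS). Their main theorem gives the ratio $(1-\mathrm e^{-3})/6\approx0.158$ for a monotone $k$-submodular objective under a budget and a bound on the number of seeds.

Algorithms for multiple knapsacks raise this ratio to $1/2-\varepsilon$ [3,4], but they need unrestricted access to the candidates. In a large network it is preferable to scan the candidate list a few times and remember only a small part of it. Two barriers are known. Polynomially many value queries cannot beat $k/(2k-1)$ [5], and one pass with small memory cannot beat $1/2$ [6]. We show that, for $k\ge5$ and small costs, a second pass closes the whole gap between them.

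Write $\rho_{k,p}=\min\{k/(2k-1),\,1-(p/(p+1))^p\}$. For $k\ge 2$ and fixed $p,\varepsilon$, our contributions are the following.

- We obtain the expected ratio $\rho_{k,p}-\varepsilon$ on $n$ users with $p$ passes, $O(K\log K)$ stored users and $O(nk\log K)$ queries. The budget is met if all costs are at most $\varepsilon B$, and is exceeded by at most $\varepsilon B$ otherwise. The value $\rho_{k,p}$ equals $1/2$ for $p=1$. It equals $k/(2k-1)$ for $p=2$ and $k\ge5$, for $p=3$ and $k=4$, and for $p=6$ and $k=3$.
- For arbitrary costs, we obtain the same ratio with both constraints met exactly, in $O(p^2/\varepsilon)$ passes. Taking $p$ large enough replaces the 0.158 of [1], and the $1/2-\varepsilon$ of [3,4], by the optimal $\min\{k/(2k-1),1-1/\mathrm e\}-\varepsilon$ on all instances.

The hidden constants grow very quickly with $p$ and $1/\varepsilon$, so these results are theoretical.

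## 2 Related Work

**Profit Maximization:** Kempe *et al.* [2] prove that influence spread is monotone and submodular. The guarantee of Ni *et al.* [1] uses only monotonicity and $k$-submodularity of the profit, and we work in the same generality. If the products spread independently, the profit is also submodular on arbitrary sets of user-product pairs. For that special case, Chekuri *et al.* [7] give $1-1/\mathrm e-\varepsilon$ offline. Our optimality statements concern the general class.

**$k$-Submodular Maximization:** Without constraints, Iwata *et al.* [8] obtain $k/(2k-1)$ for monotone functions, and Chen [5] proves this tight. The ratio $1/2$ is due to Ohsaka and Yoshida [9] for a total size constraint and to Wang [10] for one knapsack. Zhou *et al.* [3] and Chen *et al.* [4] obtain $1/2-\varepsilon$ for any fixed number of knapsacks, which covers our problem. We know of no published ratio above $1/2$ for it.

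**Streaming Algorithms:** For ordinary monotone submodular functions under a size constraint, Badanidiyuru *et al.* [11] obtain $1/2-\varepsilon$ in one pass. Norouzi-Fard *et al.* [12] obtain $1-(p/(p+1))^p-\varepsilon$ in $p$ passes, and this is the closest streaming result to ours. A recent preprint [13] gives $1/2-\varepsilon$ in one pass under one knapsack. For $k$-submodular functions, Pham *et al.* [14] and Spaeh *et al.* [15] treat budget and size constraints. Gong *et al.* [16] obtain $1/(2+2d)-\varepsilon$ for $d$ knapsacks, which is $1/6-\varepsilon$ here.

**Techniques We Borrow:** We overwrite an optimal solution with the algorithm's choices and randomize the products, as in [8,17]. A potential that weights the remaining optimum by a budget-dependent coefficient appears in [4,18], and [4] also enumerates resource weights in phases with fresh randomness. Our prices follow the drift-plus-penalty method [19]. We guess the optimum value as in [11]. For costly users we use the multilinear extension [3], pipage rounding [20], and the idea of taking the cheapest element that reaches a guessed gain [21]. The new ingredients are a joint rule for rejecting a user or choosing its product (Lemma 2), and a way to follow prices that change at unknown positions of the stream (Lemma 3).

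## 3 Diffusion Model and Problem Definition

### 3.1 The Diffusion Model

The network is a directed graph on a set $V$ of $n$ users, with a probability on each edge.

**Definition 1 (IC model [2]).** *Initially only the seeds are active. Each newly active user makes one independent attempt to activate each inactive out-neighbor, and succeeds with the probability of that edge. The spread $\sigma(S)$ is the expected final number of active users for the seed set $S$.*

With disjoint seed sets $S_1,\dots,S_k$ and unit profits $u_i\ge0$, the total profit $\sum_i u_i\sigma(S_i)$ is monotone and $k$-submodular [1].

### 3.2 Problem Formulation

A *solution* $A$ is a set of pairs $(a,i)\in V\times[k]$ with distinct users. Its set of users is $U(A)$, and its cost is $c(A)=\sum_{a\in U(A)}c(a)$. Solutions are *disjoint* if they share no user.

**Problem 1 (PMPCIS with a general objective).** *Given $k\ge2$, a monotone $k$-submodular function $f$ with $f(\varnothing)=0$, costs $c(a)\ge0$, a budget $B>0$ and an integer $K\ge1$, maximize $f(A)$ subject to $c(A)\le B$ and $|A|\le K$.*

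Let $\mathrm{OPT}$ be the optimum, which we may assume is positive. Users costing more than $B$ are ignored. Let $c_{\min}$ be the least positive cost, or $B$ if there is none.

In each pass, the users arrive with their costs in an arbitrary order fixed in advance. The algorithm may query $f$ on any solution, feasible or not, formed from stored users and the current user. We read $\log K$ as $\log(2K)$ in resource bounds.

## 4 Solution for PMPCIS

### 4.1 Properties of the Objective Function

Write $f(X\mid A)=f(A\cup X)-f(A)$ and $\Delta_{a,i}f(A)=f(\{(a,i)\}\mid A)$. A monotone function is $k$-submodular exactly when it is submodular on the subsets of each solution [17].

**Splitting users.** We will replace some users by several copies. Copies and unsplit users are called *elements*. Given a solution $S$ on elements, choose one copy of each split user uniformly and independently. Give the user the product of that copy, or no product if the copy is unused. Let $g(S)$ be the expected value of $f$ on the result.

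For each fixed choice of copies we get a monotone $k$-submodular function of $S$, so $g$ is also monotone and $k$-submodular. Assigning all copies according to a solution $O$ gives the value $f(O)$. If $S$ contains $h$ copies of split users, then $g(S)$ can be computed with at most $2^h$ queries.

Submodularity gives two standard facts, for both $f$ and $g$.

- **(P1)** Order a solution arbitrarily, and let the *weight* of a pair be its marginal gain over its predecessors. The weights sum to the value of the solution, and every subset has value at least its weight.
- **(P2)** If $X_1,\dots,X_J$ are disjoint subsets of a solution $T$, then $\sum_j[g(T)-g(T\setminus X_j)]\le g(\bigcup_jX_j)$.

For solutions $X$ and $C$, let $X-C$ be $X$ without the pairs whose elements lie in $U(C)$.

**Lemma 1 (cf. [8,17]).** *Let $X$ and $C$ each be disjoint from $A$. Order $C$, and let $C_{<e}$ be the part before element $e$. Then*
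$$g(A\cup X)-g(A\cup C\cup(X-C))\le\sum_{(e,i)\in C,\ (e,o)\in X,\ i\ne o}\Delta_{e,o}g(A\cup C_{<e}).$$

*Proof.* Insert the pairs of $C$ into $A\cup X$ in order. If $(e,i)$ conflicts with $(e,o)$, first delete $(e,o)$. The remaining solution contains $A\cup C_{<e}$, so the deletion loses at most the corresponding summand. Insertions lose nothing. ∎

Next we give the rule for an arriving element with marginal gains $y_1,\dots,y_k\ge0$ and price $\theta\ge0$. Put $\eta=1/p$, let $s\in[\eta,1]$, and put $\kappa=sk/(k-1)\le2$. Let $i$ be our decision and $o$ the element's product in a comparison solution, where $0$ means not selected. Define
$$
\xi(i,o)=\begin{cases}
0,& i=0,\ o=0,\\
y_i-\theta,& i\ge1,\ o=0,\\
\eta(\theta-y_o),& i=0,\ o\ge1,\\
y_i-(1-s)\theta-\kappa y_o\mathbf 1[i\ne o],& i\ge1,\ o\ge1.
\end{cases}
$$

**Lemma 2.** *There is a distribution of $i$ on $\{0\}\cup\{j\in[k]:3y_j\ge\max_l y_l\}$ such that $\mathbb E\,\xi(i,o)\ge0$ for all $o\in\{0,\dots,k\}$. It can be found by linear programming.*

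*Proof.* By the minimax theorem, it suffices to answer each distribution of $o$ with one allowed decision. Let $o=0$ have probability $1-\beta$ and let $o=j$ have probability $\beta\pi_j$, where $\sum_j\pi_j=1$. Put $\bar y=\sum_j\pi_jy_j$.

If $\bar y\le\theta$, the decision $0$ earns $\beta\eta(\theta-\bar y)\ge0$.

Otherwise put $a=\beta\kappa\le2$, and let $i$ attain $M=\max_j(1+a\pi_j)y_j$. This decision is allowed because $3y_i\ge M\ge\max_jy_j$. By concavity of $x/(1+ax)$,
$$\bar y\le M\sum_j\frac{\pi_j}{1+a\pi_j}\le\frac{M}{1+a/k}.$$
Since $a(1-1/k)=\beta s$, the decision $i$ earns
$$M-a\bar y-(1-\beta s)\theta\ge(1-\beta s)(\bar y-\theta)\ge0.\qquad∎$$

### 4.2 Proposed Algorithm

Fix an accuracy $\delta$ such that $t=1/\delta$ is an integer at least 16. The algorithm has a *short mode*, which makes $p$ passes, and an *exact mode*, which meets the budget for arbitrary costs. We build it in four steps.

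**Step 1: making all sizes small.** A *configuration* consists of numbers $v,b,B_0,K_0$ and quotas $n_r$.

The number $v$ is an integer power of two. We ignore users $a$ with $\max_if(\{(a,i)\})<\delta v/K$. Within a configuration, all values of $f$ and $g$ are measured in units of $v$.

Users costing more than $b$ are *expensive*, and the others are *ordinary*. The remaining parameters range as follows.

- In short mode, $b=B_0=B$ and $K_0=K$, so no user is expensive.
- In exact mode, $K_0$ is a nonnegative integer in $[K-t,K]$. Either $(b,B_0)=(0,B/2)$, or $b$ is a power of two in $[c_{\min},2B)$ and $B_0=(1+\delta)^jb/2\le2Kb$ for an integer $j\ge0$.

Ordinary users costing more than $B_0$ are ignored. An ordinary user is *cheap* if its cost is at most $\delta^3B_0/3$. The other ordinary users fall into $m=O(\delta^{-1}\log\delta^{-1})$ cost classes $(b_r,(1+\delta)b_r]$, where $b_r=(1+\delta)^r\delta^3B_0/3$ and $0\le r<m$. The quotas are nonnegative integers with $\sum_rn_rb_r\le B_0$ and $\sum_rn_r\le K_0$. Put
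$$B'=(1+\delta)B_0-\sum_rn_rb_r\ \ge\ \delta B_0,\qquad K'=K_0-\sum_rn_r.$$

Each element $e$ receives a size vector $w(e)\in\mathbb R_{\ge0}^d$, where $d=m+3$. Coordinates not mentioned below are zero.

- If $K'\ge3/\delta^2$, a cheap user $a$ stays unsplit and has sizes $c(a)/B'$ and $1/K'$ in the first two coordinates. Otherwise the cheap users form one more class, with quota $K'$.
- Each class has its own coordinate. A user in a class with quota $n_r\ge1$ is split into $N=3(m+1)/\delta^2$ copies, each of size $1/(Nn_r)$ in that coordinate. Classes with quota zero are ignored.
- An expensive user is split into $p$ copies of size zero.

The copies of a user arrive consecutively. With $\omega_r=\max_ew_r(e)$, the construction gives
$$\sum_r\omega_r\le\delta^2.\tag{1}$$

**Step 2: one pass over the ordinary elements.** Suitable prices depend on the unknown optimum, so Algorithm 1 explores a bounded tree of possibilities. Set
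$$\gamma=\delta^3/d^2,\qquad D=6d/\gamma,\qquad J=(4D/\delta)^2,\qquad \Lambda=\{0,\gamma,2\gamma,\dots,1/\delta\}^d.$$

> **Algorithm 1. Batch-Tree$(S,s)$**
>
> 1. Create the root $S$ before the pass begins.
> 2. Whenever a node $A$ of depth less than $D$ is created, start a *scanner* $(A,h,\lambda)$ for every $h\in[D]$ and $\lambda\in\Lambda$. Each scanner has independent random bits and an initially empty *batch* $C$.
> 3. The scanner treats each later ordinary element $e\notin U(S)$ as follows.
>    - Put $y_j=\Delta_{e,j}g(A\cup C)$ and $\theta=\lambda\cdot w(e)$. Draw $i$ by Lemma 2. If $i\ge1$, add $(e,i)$ to $C$.
>    - If $g(C\mid A)+\|w(C)\|_1\ge\gamma$, *close* the batch: create the child $A\cup C$ of $A$ and reset $C$ to $\varnothing$. Halt the scanner after $J$ closings.
> 4. At the end of the pass, return all nodes.

**Step 3: expensive users.** This step is used only in exact mode.

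> **Algorithm 2. Expensive-Seed$(S)$**
>
> 1. In one pass, for each $\hat y\in\{0,\delta^2,2\delta^2,\dots,1\}$, list the $t$ cheapest expensive users that have an unused copy $e$ with $\max_i\Delta_{e,i}g(S)\ge\hat y$. If fewer exist, list them all.
> 2. For each listed user, fix one unused copy $e$. Return $S$ and all solutions $S\cup\{(e,i)\}$ with $i\in[k]$.

**Step 4: returning to users.** Let $B^*$ be the permitted spending, either $B$ or $(1+2\delta)B$.

> **Algorithm 3. Round$(S)$**
>
> 1. *Trim.* Compute the weights (P1) of $S$. Keep all expensive copies and the $Nn_r$ heaviest copies in each class (all of them if there are fewer). Among unsplit users, keep the support of a maximum-weight vertex of $\{x:0\le x_e\le1,\ \sum_ex_ew(e)\le(1-\delta^2)\mathbf 1\}$.
> 2. *Enumerate.* Form every *candidate* that contains the kept unsplit pairs and, for each split user, either omits it or gives it the product of one of its kept copies.
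> 3. *Repair.* For each candidate, compute its weights (P1). Delete ordinary users of positive cost in increasing order of weight per cost, until the cost is at most $B^*$ or none remain.
> 4. Return the results that have cost at most $B^*$ and at most $K$ users.

> **Algorithm 4. Multi-Pass Profit Maximization**
>
> 1. For all configurations in parallel, start with the pool $\{\varnothing\}$ and run the rounds $j=p,p-1,\dots,1$:
>    - In exact mode, repeat $t$ times: replace the pool by all outputs of Algorithm 2 on its members.
>    - Replace the pool by all outputs of Algorithm 1 on its members, with $s=j/p$.
> 2. Apply Algorithm 3 to every member of every final pool. Return the best result under the original $f$, or $\varnothing$ if there is none.

All pools share the same passes. Exact mode uses one preliminary pass to find $c_{\min}$.

The runs for a value $v$ are started only when the first user with a singleton value at least $\delta v/K$ arrives, since they ignore all earlier users. They are discarded once a singleton value above $v$ has been seen. Thus only $O(\log(K/\delta))$ values of $v$ are active at a time, and no $v\ge\mathrm{OPT}$ is discarded.

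### 4.3 Approximation Performance Analysis

We first analyze one pass. Write $x_+=\max\{x,0\}$, coordinatewise for vectors.

**Lemma 3.** *Let $S,H,L$ be disjoint solutions on elements, where $H$ is expensive, $L$ is ordinary, $g(H\cup L)\le1$ and $w(L)\le\mathbf 1$. One can choose a node $S'$ of Batch-Tree$(S,s)$, a set $L'\subseteq L$ disjoint from $S'$, and a number $Z\ge0$, all depending on the random bits, such that*
$$w(S'\setminus S)\le s\,w(L)-(s-\eta)\,w(L')+Z\mathbf 1\tag{2}$$
*always holds, and*
$$\mathbb E\big[G-\kappa(R-R'-G)_+-\eta\,g(L'\mid S')-6Z\big]\ge-90\delta.\tag{3}$$
*Here $G=g(S')-g(S)$, $R=g(H\cup L\mid S)$ and $R'=g(H\cup L'\mid S')$.*

*Proof.* We describe a walk down the tree. The walk knows $L$ and is used only in the analysis. It raises the price of a resource when it has spent more than the part of $L$ already passed allows.

**The walk.** We maintain a node $A$, a cursor in the stream, a set $L^*\subseteq L$ and a vector $z\in\mathbb R^d$. Initially $A=S$, the cursor is at the start, $L^*=L$ and $z=0$. The cursor is never earlier than the creation of $A$. Before each step, we stop if the cursor is at the end, if $g(A)-g(S)\ge1$, or if some $z_r\ge1$.

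In step $h$, round $z_+/\delta$ down to $\lambda_h\in\Lambda$. Reveal the run of the scanner $(A,h,\lambda_h)$ up to the cursor. There are two cases.

*Case 1: the scanner has already closed $J$ batches.* Call this a *supply step*. For each of these batches $C$, put
$$\mathrm{loss}(C)=g(A\cup H\cup L^*)-g(A\cup H\cup(L^*-C)).$$
Choose $C$ maximizing $g(C\mid A)-\lambda_h\cdot w(C)-\kappa\,\mathrm{loss}(C)$. Replace $A$ by $A\cup C$ and $L^*$ by $L^*-C$, and add the *charge* $w(C)$ to $z$. The cursor stays in place.

*Case 2: the scanner is still running.* Let $P$ be its open batch at the cursor. Advance the cursor, revealing one decision at a time, and call the elements read in this way *fresh*. End the step as soon as the batch closes, or the fresh elements of $L$ in this step have total $\ell_1$-size at least $\delta^2/d$, or the stream ends.

For each fresh element $e$, update $z$ as follows:

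- add the charge $w(e)$ if $e$ is accepted;
- if $e\in U(L)$, subtract a *credit*, equal to $s\,w(e)$ if $e$ is accepted and $\eta\,w(e)$ if it is rejected.

Let $C\supseteq P$ be the batch at the end of the step, and replace $L^*$ by $L^*-C$. If $C$ closed, replace $A$ by $A\cup C$ and call the step *closing*. Otherwise keep $A$ and call the step *idle*.

Each element is fresh at most once. A fresh element of $L$ still belongs to $L^*$ when it is read, because all batches used earlier lie before it in the stream.

**Counting steps.** Since $\|w(L)\|_1\le d$, there are at most $d^2/\delta^2+1\le2\delta/\gamma$ idle steps.

At the start, and after a closing step, the cursor is at the creation time of $A$. The next step is then in Case 2 with $P=\varnothing$. Hence, whenever $P\ne\varnothing$, the previous step in Case 2 was idle. So at most $2\delta/\gamma$ steps have $P\neq\varnothing$. Each such $P$ satisfies $g(P\mid A)+\|w(P)\|_1<\gamma$, and all other pairs added to $A$ are charged. Therefore
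$$w(A\setminus S)\le z+(\text{total credit})+2\delta\mathbf 1.\tag{4}$$

The total credit is at most $w(L)\le\mathbf 1$. As long as the walk has not stopped, (4) gives $g(A)-g(S)+\|w(A\setminus S)\|_1\le1+3d$. Every non-idle step raises this quantity by at least $\gamma$. Thus at most $(3d+2)/\gamma<D$ steps have been made, and the next scanner exists. In particular, the walk ends within $D$ steps.

**The prices.** Let $u_h$ be the change of $z$ in step $h$. In coordinate $r$, both the charge and the credit of one step are at most $\delta^2/d+\omega_r\le1$. Hence $z_r\le2$ throughout, the total charge in coordinate $r$ is at most 3, and $\sum_h|u_{h,r}|\le4$. By (1),
$$\sum_h\|u_h\|_2^2\le4\sum_r(\delta^2/d+\omega_r)\le8\delta^2.$$
The function $\Psi(z)=\|z_+\|_2^2/(2\delta)$ satisfies
$$\Psi(z+u)\le\Psi(z)+z_+\cdot u/\delta+\|u\|_2^2/(2\delta).$$
Rounding the prices changes the sum of the linear terms by at most $4d\gamma\le\delta$. Writing $\Psi$ for the final value, we obtain
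$$\sum_h\lambda_h\cdot u_h\ge\Psi-5\delta.\tag{5}$$

**One step.** For step $h$, define the following quantities.

- $G_h$ is the increase of $g(A)$.
- $W_h$ is the positive part of the decrease of $g(A\cup H\cup L^*)$.
- $X_h$ is the set of pairs of $L$ whose elements are fresh and rejected in this step. Put $Y_h=g(X_h\mid A)$, with $A$ taken after the step.
- $\Xi_h$ is the sum of $\xi(i,o)$ over the fresh elements. Here $o$ is the element's product in $L$, or $0$ if it has none.

We claim that
$$G_h-\kappa W_h-\eta Y_h\ge\Xi_h+\lambda_h\cdot u_h-E_h,\qquad \mathbb E\sum_hE_h\le33\delta.\tag{6}$$

In Case 2, the definition of $\xi$ gives the following identity, with all sums over fresh elements:
$$\Xi_h+\lambda_h\cdot u_h=\sum_{i\ge1}y_i-\kappa\sum_{i,o\ge1,\ i\ne o}y_o-\eta\sum_{i=0,\ o\ge1}y_o.\tag{7}$$
Recall that every accepted element of $L$ has $y_o\le3y_i$.

In a closing step, $G_h$ is at least the first sum in (7), and $Y_h$ is at most the third. By Lemma 1, $W_h$ is at most the second sum plus three times the gain of $P$. So we may take $E_h=6\gamma$ if $P\ne\varnothing$, and $E_h=0$ otherwise.

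In an idle step, $g(C\mid A)<\gamma$, so the first sum is less than $\gamma$. Inserting $C$ as in Lemma 1 loses at most $3\gamma$, and removing it again loses at most $\gamma$. Thus $W_h\le4\gamma$. Also $Y_h\le g(C\mid A)+g(X_h\mid A\cup C)$, which is at most $\gamma$ plus the third sum. So $E_h=10\gamma$ suffices. In total, Case 2 contributes at most $16\gamma\cdot2\delta/\gamma=32\delta$.

In a supply step, $\Xi_h=Y_h=0$, $u_h=w(C)$ and $W_h\le\mathrm{loss}(C)$. The $J$ batches are disjoint, so their losses sum to at most $g(L)\le1$ by (P2). It remains to compare their gains with their prices.

Condition on the history before step $h$, but not on which case occurs. The index $h$ ensures that the scanner's random bits have not been examined before. For each element that it reads up to the cursor, put
$$\zeta=\mathbf 1[i\ge1]\,(\min\{y_i,3\theta\}-\theta).$$
The conditional mean of $\zeta$ is nonnegative. Indeed, if $\max_jy_j\le3\theta$, then $\zeta=\xi(i,0)$, and otherwise every allowed product has $y_i\ge\theta$.

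Let $M_h$ be the sum of the martingale differences $\zeta-\mathbb E[\zeta\mid\text{past}]$. We have $|\zeta|\le2\theta\mathbf 1[i\ge1]$. There are at most $J$ batches, each of total price at most $(\gamma+\delta^2)/\delta\le1$. Hence $\mathbb EM_h^2\le\mathbb E\sum\zeta^2\le4J$.

If the step is a supply step, then
$$\sum_C[g(C\mid A)-\lambda_h\cdot w(C)]\ge\sum\zeta\ge-|M_h|.$$
The chosen batch is at least as good as the average, so $E_h=(|M_h|+2)/J$ suffices. This nonnegative quantity has expectation at most $4/\sqrt J=\delta/D$. Supply steps therefore contribute at most $\delta$ in expectation, which proves (6).

Whether an element is fresh, and which scanner reads it, is determined before its decision is revealed. Lemma 2 therefore gives $\mathbb E\sum_h\Xi_h\ge0$. Put $Q=\sum_h(G_h-\kappa W_h-\eta Y_h)$. By (5) and (6),
$$\mathbb E[Q-\Psi]\ge-38\delta.\tag{8}$$

**The end of the walk.** Let $S'$ be the final node. Put $z^*=\max_r(z_r)_+$ and $Z=z^*+2\delta$. Take $L'=L^*$ if the cursor reached the end, and $L'=\varnothing$ otherwise.

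No element of $L'$ was accepted while fresh. The total credit is thus at most $s\,w(L\setminus L')+\eta\,w(L')$, and (4) gives (2).

Next we show that
$$G-\kappa(R-R'-G)_+-\eta\,g(L'\mid S')\ge Q-\Psi/2.\tag{9}$$
Suppose the cursor reached the end. Then $R-R'-G$ is the total decrease of $g(A\cup H\cup L^*)$, so its positive part is at most $\sum_hW_h$. Moreover $L'\subseteq\bigcup_hX_h$, so $g(L'\mid S')\le\sum_hY_h$. The left side of (9) is then at least $Q$.

Suppose instead that the walk stopped earlier, and note that $Q\le G$ and $R\le1$. If $G\ge1$, the left side equals $G$. If some $z_r\ge1$, it is at least $G-2$, while $\Psi/2\ge1/(4\delta)\ge2$. This proves (9).

Finally,
$$\Psi/2\ge (z^*)^2/(4\delta)\ge6z^*-36\delta=6Z-48\delta.$$
Together with (8) and (9), this gives (3). ∎

Let $O$ be a feasible solution with expensive part $O^{\rm exp}$ and ordinary part $O^{\rm ord}$. A configuration *fits* $O$ if the following hold:

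- $3\,\mathrm{OPT}\le v<6\,\mathrm{OPT}$ in the original units, and no user of $O$ is ignored;
- $|O^{\rm exp}|=K-K_0\le t$, and the quota of each cost class is the number of users of $O$ in it;
- $c(O^{\rm ord})\le B_0$ and $c(O^{\rm exp})+(1+2\delta)B_0\le2B$.

In the next two lemmas the configuration fits $O$, values are in units of $v$, and $\rho=\rho_{k,p}$.

**Lemma 4.** *One can choose a member $S$ of the final pool and a number $Z\ge0$ such that $w(S)\le(1+Z)\mathbf 1$ and*
$$\mathbb E[g(S)-2Z]\ge\rho f(O)-91p\delta.$$
*Moreover, each expensive copy in $S$ can be assigned to a user of $O^{\rm exp}$ of at least the same cost, with at most $p$ copies assigned to each user.*

*Proof.* Put $\mu=(1-\rho)^{-1/p}-1$, so that $\mu\le\eta$. For $0\le j\le p$, define
$$\varphi_j=1-(1+\mu)^{-j},\qquad \kappa_j=\frac{\varphi_j}{1-\varphi_j}=(1+\mu)^j-1.$$
Then $\varphi_0=0$ and $\varphi_p=\rho\le2/3$. Using convexity in $j$ and $\rho\le k/(2k-1)$, we get
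$$\kappa_j\le\frac jp\,\kappa_p\le\frac jp\cdot\frac{k}{k-1},\qquad \varphi_j-\varphi_{j-1}=\mu(1-\varphi_j)\le\eta(1-\varphi_j).\tag{10}$$

We follow one pool member $S$, together with sets $H,L$ disjoint from it. Initially $S=\varnothing$, and $H$ and $L$ consist of all elements of $O^{\rm exp}$ and $O^{\rm ord}$ with their products in $O$. Then $w(L)\le\mathbf 1$ and $g(H\cup L)=f(O)\le1$. The sets $H$ and $L$ only shrink. Let $L_j$ and $R_j$ denote $L$ and $g(H\cup L\mid S)$ when $j$ rounds remain.

In round $j$, devote one call of Algorithm 2 to each $(a,o)\in O^{\rm exp}$, and keep $S$ unchanged in the other calls. Copies of $a$ will be taken only in its own calls, so $a$ has an unused copy. Let $y_a\le1$ be the current gain of such a copy with product $o$. Consider the list for $y_a$ rounded down to a multiple of $\delta^2$.

- If $a$ is listed, move its copy from $H$ to $S$, with product $o$.
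- Otherwise the list has $t$ users of cost at most $c(a)$, and at least one lies outside $O^{\rm exp}$. Add a copy of that user with its best product.

In both cases, assign the new copy to $a$. It gains at least $y_a-\delta^2$, and $S\cup H\cup L$ loses no pair.

Let $\Gamma$ be the total gain of these calls, with $\Gamma=0$ in short mode. Afterwards,
$$g(H\cup L\mid S)\ge R_j-\Gamma,\qquad \eta\,g(H\mid S)\le\sum_ay_a\le\Gamma+\delta.$$

Now apply Lemma 3 with $s=j/p$, obtaining $S'$, $L_{j-1}=L'$ and $Z_j$. Submodularity gives $R_{j-1}\le g(H\mid S)+g(L'\mid S')$. Let $F_j=\Gamma+G$ be the gain of the whole round. Since $\kappa_j\le\kappa$ by (10), inequality (3) implies, conditionally on the earlier rounds,
$$\mathbb E\big[F_j-\kappa_j(R_j-R_{j-1}-F_j)-\eta R_{j-1}-6Z_j\big]\ge-91\delta.$$
Multiply by $1-\varphi_j\in[1/3,1]$ and use (10) again:
$$\mathbb E\big[F_j+\varphi_{j-1}R_{j-1}-2Z_j\big]\ge\varphi_jR_j-91\delta.$$
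Summing over the rounds proves the value bound with $Z=\sum_jZ_j$.

By (2), round $j$ adds size at most $\frac jpw(L_j)-\frac{j-1}pw(L_{j-1})+Z_j\mathbf 1$. These terms sum to $w(L_p)+Z\mathbf 1\le(1+Z)\mathbf 1$. ∎

**Lemma 5.** *One can choose a candidate $A$ from line 2 of Algorithm 3 with*
$$|A|\le K,\qquad c(A^{\rm exp})\le c(O^{\rm exp}),\qquad c(A^{\rm ord})\le(1+2\delta)B_0,$$
*and $\mathbb Ef(A)\ge\rho f(O)-92p\delta$.*

*Proof.* Take $S$ and $Z$ from Lemma 4, and let $T$ be the trimmed solution.

The polytope in line 1 has at most two nontrivial size constraints. A vertex therefore has at most two fractional entries, and its support has size at most $\mathbf 1$. The constant vector $(1-\delta^2)/(1+Z)$ lies in this polytope. Each class keeps at least a $1/(1+Z)$ fraction of its weight. By (P1),
$$w(T)\le\mathbf 1,\qquad (1+Z)\,g(T)\ge(1-\delta^2)\,g(S).\tag{11}$$

For each split user $a$ occurring in $T$, let $x_a$ be the fraction of its copies that $T$ uses. Define a matroid on these users. A set is independent if it respects all class quotas and its expensive users can be matched to distinct users of $O^{\rm exp}$ of at least the same cost. This is a direct sum of uniform matroids and a transversal matroid. The vector $x$ lies in its polytope, by (11) and the fractional matching given by the assignment in Lemma 4.

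The random experiment defining $g(T)$ can be done in two stages. First give each split user the product of a uniformly random one of its copies in $T$. Then keep each user $a$ independently with probability $x_a$. Fix an outcome of the first stage whose conditional expected value is at least $g(T)$. The value is now a monotone submodular function of the set of kept users.

Pipage rounding [20] shows that, for a point $x$ in a matroid polytope, some independent set is worth at least the expected value of independent sampling from $x$. This gives a candidate $A$ with $f(A)\ge g(T)$.

The matching bounds the cost of $A^{\rm exp}$ by $c(O^{\rm exp})$ and its cardinality by $K-K_0$. The cheap users of $A$ number at most $K'$ and cost at most $B'$. When they form a class, the cost bound holds because $K'\delta^3B_0/3\le\delta B_0$. Hence $|A|\le K$, and summing over the cost classes gives
$$c(A^{\rm ord})\le(1+\delta)\sum_rn_rb_r+B'\le(1+2\delta)B_0.$$

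In particular, $c(A)\le2B$. So $A$ splits into three feasible solutions: a maximal affordable prefix, the next user, and the rest. Thus $g(T)\le f(A)\le3\,\mathrm{OPT}\le1$. Now (11) gives
$$f(A)\ge(1-\delta^2)g(S)-Z\ge(1-\delta^2)(g(S)-2Z).$$
Take expectations and apply Lemma 4. ∎

**Theorem 1.** *Fix an integer $p\ge1$ and $\varepsilon\in(0,1)$. For every $k\ge2$, Algorithm 4 with a suitable $\delta=\Theta(\varepsilon/p)$ runs in polynomial time and returns a solution $A$ with $|A|\le K$ and*
$$\mathbb Ef(A)\ge\left(\min\Big\{\frac k{2k-1},\ 1-\Big(\frac p{p+1}\Big)^p\Big\}-\varepsilon\right)\mathrm{OPT},$$
*in each of the following settings.*

1. *All costs are at most $\varepsilon B$. The algorithm makes $p$ passes, and $c(A)\le B$.*
2. *Costs are arbitrary. The algorithm makes $p$ passes, and $c(A)\le(1+\varepsilon)B$.*
3. *Costs are arbitrary. The algorithm makes $O(p^2/\varepsilon)$ passes, and $c(A)\le B$.*

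*In settings 1 and 2 it stores $O_{p,\varepsilon}(K\log K)$ users and makes $O_{p,\varepsilon}(nk\log K)$ queries. In setting 3 both bounds are multiplied by $k^{O(p^2/\varepsilon)}\log K\cdot\log(2B/c_{\min})$.*

*Proof.* We use the original units. Let $v$ be the power of two in $[3\,\mathrm{OPT},6\,\mathrm{OPT})$. From an optimal solution, delete the users whose singleton values are all below $\delta v/K$. The remaining solution $O$ has $f(O)\ge(1-6\delta)\mathrm{OPT}$.

We will use one observation about the repair. If it retains a fraction $\alpha$ of the ordinary cost, then by its deletion order and (P1), it retains at least a fraction $\alpha$ of the value.

*Settings 1 and 2.* Use short mode. The configuration with this $v$ and the class counts of $O$ fits $O$. Lemma 5 gives a candidate of cost at most $(1+2\delta)B$ and expected value at least $(\rho-O(p\delta))\mathrm{OPT}$. With $B^*=(1+2\delta)B$, this proves the guarantee in setting 2.

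In setting 1, take $B^*=B$. If the repair deletes anything, it stops at a cost above $(1-\varepsilon)B$. It therefore retains at least a fraction $(1-\varepsilon)/(1+2\delta)$ of the value. Since $\rho\le2/3$, the ratio is at least $\rho-2\varepsilon/3-O(p\delta)$, which suffices.

*Setting 3.* Use exact mode with $B^*=B$. If $O$ has at most $t$ users of positive cost, a configuration with $b=0$ fits it. All ordinary users are then free, so the candidate of Lemma 5 is feasible.

Otherwise, let $a_1,\dots,a_{t+1}$ be the costliest users of $O$, in nonincreasing order of cost. Let $b$ be the power of two with $b/2<c(a_{t+1})\le b$. By (P2), we can delete one of $a_1,\dots,a_t$ from $O$ and lose at most $\delta\,\mathrm{OPT}$. After this deletion, put $c_0=c(O^{\rm ord})$. Then
$$|O^{\rm exp}|\le t,\qquad b/2<c_0\le Kb,\qquad c(O^{\rm exp})+c_0+b/2\le B.$$
So some configuration with $c_0\le B_0\le(1+\delta)c_0$ fits $O$. Its candidate from Lemma 5 has expensive cost at most $c(O^{\rm exp})$ and ordinary cost at most $(1+4\delta)c_0$.

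If $4\delta c_0\le b/2$, this candidate is feasible. Otherwise every ordinary user costs at most $b<8\delta c_0$. The repair deletes a user only while the ordinary cost exceeds $c_0$. It therefore ends with a feasible solution and retains at least a fraction $(1-8\delta)/(1+4\delta)$ of the value. In all cases the ratio is at least $\rho-O(p\delta)$. The number of passes is $1+p(t+1)=O(p^2/\varepsilon)$.

*Resources.* In this paragraph, constants depend only on $p$ and $\varepsilon$. In short mode there are $O(\log K)$ active configurations, each with $O(1)$ nodes and scanners. A batch has $\ell_1$-size at most $\gamma+\delta^2$, so it contains $O(K)$ unsplit users and $O(1)$ copies. The same holds for every node, being a union of $O(1)$ batches. Hence each value of $g$ takes $O(1)$ queries, and each scanner makes $O(k)$ queries per user. Each call of Algorithm 3 forms $O(1)$ candidates and makes $O(n)$ queries.

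In exact mode, the choices of $b$, $B_0$ and $K_0$ contribute a factor $O(\log K\cdot\log(2B/c_{\min}))$. Each of the $pt$ applications of Algorithm 2 multiplies the pool size by $O(k)$ and adds at most one copy to a solution. ∎

To see that the theorem is tight, we use three known lower bounds. Each holds for randomized algorithms and every fixed $\varepsilon>0$.

- For fixed $k\ge2$, the ratio $k/(2k-1)+\varepsilon$ for unconstrained monotone $k$-submodular maximization needs exponentially many queries [5, Theorem 1.1].
- For monotone submodular maximization with a sufficiently large size bound $K$, the ratio $1/2+\varepsilon$ in one pass needs $\Omega(\varepsilon n/K^3)$ bits of memory [6, Theorems 1.3 and 1.4].
- For monotone submodular maximization under a size constraint, the ratio $1-1/\mathrm e+\varepsilon$ needs superpolynomially many queries [22].

**Corollary 1.** *Fix $k$, and consider algorithms for Problem 1 that make polynomially many queries. The following hold up to an arbitrarily small additive loss in the ratio.*

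1. *Let $k\ge5$, let all costs be at most a sufficiently small constant fraction of $B$ (depending on that loss), and allow memory $K\,\mathrm{polylog}(n)$. The best ratio is $1/2$ with one pass, and $k/(2k-1)$ with two or more passes.*
2. *For $k\ge2$ and arbitrary costs, the best ratio is $\min\{k/(2k-1),1-1/\mathrm e\}$. It is attained in a constant number of passes, within the resources of setting 3.*

*Proof.* The algorithms come from Theorem 1. We have $\rho_{k,1}=1/2$, and $k/(2k-1)\le5/9=1-(2/3)^2$ for $k\ge5$. Also $1-(p/(p+1))^p$ tends to $1-1/\mathrm e$.

For the lower bounds, let all costs be zero. The first bound applies with $K=n$. The other two apply because $A\mapsto\psi(U(A))$ is monotone and $k$-submodular for every monotone submodular function $\psi$. ∎

## 5 Conclusion

We studied profit maximization with a monotone $k$-submodular objective under a budget and a bound on the number of seeds. For $k\ge5$ and small seed costs, two passes with $O(K\log K)$ stored users achieve the optimal value oracle ratio $k/(2k-1)$ up to $\varepsilon$, and one pass cannot. For arbitrary costs and every $k\ge2$, a constant number of passes achieves the optimal ratio up to $\varepsilon$ with both constraints met exactly. We have not shown that two passes suffice when costs are arbitrary and the budget is strict. That question remains open, as does reducing the dependence on $1/\varepsilon$ to a polynomial.

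## References

1. Ni, Q., Bai, Y., Tang, Z.: Profit maximization for competitive influence spread in social networks. In: COCOON 2023. LNCS, vol. 14423, pp. 366–377 (2024)
2. Kempe, D., Kleinberg, J., Tardos, É.: Maximizing the spread of influence through a social network. In: KDD (2003)
3. Zhou, H., Huang, L., Wang, B.: Improved approximation algorithms for k-submodular maximization via multilinear extension. In: ICLR (2025)
4. Chen, S., Gao, S., Jiang, Z., Yang, W.: A combinatorial (1/2−ε)-approximation for k-submodular maximization under multiple knapsacks. arXiv:2610.24505 (2026)
5. Chen, S.: A tight oracle threshold for k-submodular maximization. arXiv:2610.26677 (2026)
6. Feldman, M., Norouzi-Fard, A., Svensson, O., Zenklusen, R.: The one-way communication complexity of submodular maximization with applications to streaming and robustness. In: STOC (2020). arXiv:2003.13459
7. Chekuri, C., Vondrák, J., Zenklusen, R.: Dependent randomized rounding via exchange properties of combinatorial structures. In: FOCS (2010)
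8. Iwata, S., Tanigawa, S., Yoshida, Y.: Improved approximation algorithms for k-submodular function maximization. In: SODA (2016)
9. Ohsaka, N., Yoshida, Y.: Monotone k-submodular function maximization with size constraints. In: NIPS (2015)
10. Wang, C.: A 1/2-approximation for budgeted k-submodular maximization. arXiv:2507.12875 (2025)
11. Badanidiyuru, A., Mirzasoleiman, B., Karbasi, A., Krause, A.: Streaming submodular maximization: massive data summarization on the fly. In: KDD (2014)
12. Norouzi-Fard, A., Tarnawski, J., Mitrović, S., Zandieh, A., Mousavifar, A., Svensson, O.: Beyond 1/2-approximation for submodular maximization on massive data streams. In: ICML (2018)
13. Optimal streaming submodular maximization over matroids and knapsacks. arXiv:2612.11684 (2026)
14. Pham, C.V., Vu, Q.C., Ha, D.K.T., Nguyen, T.T., Le, N.D.: Maximizing k-submodular functions under budget constraint: applications and streaming algorithms. J. Comb. Optim. **44**, 723–751 (2022)
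15. Spaeh, F., Ene, A., Nguyen, H.L.: Online and streaming algorithms for constrained k-submodular maximization. In: AAAI (2025)
16. Gong, S., Liu, B., Fang, Q.: Streaming algorithms for maximizing k-submodular functions with the multi-knapsack constraint. J. Oper. Res. Soc. China (ratio as reported in [4])
17. Ward, J., Živný, S.: Maximizing k-submodular functions and beyond. ACM Trans. Algorithms **12**(4), 47 (2016)
18. Chen, S., Chen, S., Gao, S., Jiang, Z., Wang, C., Yang, W.: Beyond 1/3-approximation: random greedy for constrained k-submodular maximization. arXiv:2609.15677 (2026)
19. Neely, M.J.: Stochastic Network Optimization with Application to Communication and Queueing Systems. Morgan & Claypool (2010)
20. Calinescu, G., Chekuri, C., Pál, M., Vondrák, J.: Maximizing a monotone submodular function subject to a matroid constraint. SIAM J. Comput. **40**(6), 1740–1766 (2011)
21. Ene, A., Nguyen, H.L.: A nearly-linear time algorithm for submodular maximization with a knapsack constraint. In: ICALP (2019)
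22. Nemhauser, G.L., Wolsey, L.A.: Best algorithms for approximating the maximum of a submodular set function. Math. Oper. Res. **3**(3), 177–188 (1978). For randomized algorithms, see Vondrák, J.: Symmetry and approximability of submodular maximization problems. SIAM J. Comput. **42**(1), 265–304 (2013)
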